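# When assimilation destroys stability: an arithmetic threshold for the forecast–assimilation process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crisan and Ghil gave conditions under which data assimilation keeps the expected Wasserstein distance between a correctly and an incorrectly initialized nonlinear filter bounded. We study when this bound can be improved to convergence in an explicit model. The signal is Brownian motion along the direction $(1,\omega,\sqrt2)$ of the three-torus, with rationally independent components. Two angles are observed in white noise with gain $\gamma$. The pure forecast forgets every initial law. For initial laws with positive densities, the filter does so below a critical gain $\gamma_c(\omega)$, and fails to do so for some of them above it. We prove that
$$\beta(\omega)\le\gamma_c(\omega)\le C_0\,(1+\beta(\omega)),$$
where $\beta(\omega)$ is the exponential rate at which $\omega$ is approximated by rationals and $C_0$ is an absolute constant. The same threshold occurs in a system that satisfies the hypotheses of Crisan and Ghil and whose only unstable mode is observed.

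> Observations are expected to help a forecasting system forget its initial errors. They can also do the opposite. Model noise may erase an initial error, but a filter that reconstructs the noise from the data loses this benefit. In the model studied here, reconstruction over arbitrarily long times is possible at some finite gain exactly when the ratio of the two observed frequencies is not superexponentially well approximated by rationals.

## I. Introduction and motivation

### A. Does assimilation always stabilize?

Let $p_t$ be the forecast, that is, the law of a signal $X_t$ started from $\pi_0$. Let $\pi_t$ be the conditional law of $X_t$ given the observations, called the forecast–assimilation (FA) process in [1]. Write $p^\mu_t$ and $\pi^\mu_t$ for the same objects computed from a wrong initial law $\mu$.

Crisan and Ghil [1] proved, under hypotheses recalled in Sec. II.A, that
$$\sup_{t\ge0}\mathbb E\,W_2(\pi_t^\mu,\pi_t)<\infty, \tag{1}$$
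even if the Wasserstein distance $W_2(p^\mu_t,p_t)$ diverges. For linear systems they obtained convergence to zero, and they illustrated that it can suffice to observe the unstable modes.

Their comparison of the forecast with the FA process suggests a nonlinear strengthening. Suppose that the unstable modes are observed, and that the forecast of the other modes forgets every initial law in $W_2$. Can (1) then be replaced by convergence?

It cannot. The main purpose of this paper is to locate the observation accuracy at which convergence is lost, for a family of models indexed by a frequency $\omega$. We do so up to absolute constants for every $\omega$ in the family, with no Diophantine assumption.

### B. The mechanism in outline

One Brownian motion $V$ drives three angles at speeds $1$, $\omega$ and $\sqrt2$. If the data on the first two determine $V_t$ up to an error that does not grow, the filter can undo the randomization of the third angle. An initial error in that angle then persists.

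An observer of the first angle occasionally miscounts its turns. A miscount by $q$ turns displaces the predicted second angle by $\|q\omega\|$, the distance from $q\omega$ to the nearest integer. Heuristically, such a slip occurs once in a time $e^{c\gamma q}$ and takes a time $\|q\omega\|^{-2}$ to detect. The gain should therefore be compared with
$$\beta(\omega)=\limsup_{q\to\infty}\frac1q\log\frac1{\|q\omega\|}\in[0,\infty]. \tag{2}$$

The difficulty is that (2) gives no control over any finite range of $q$. At a fixed gain, slips can proliferate on arbitrarily many intermediate scales. The proof must show that they do not harm the larger scales.

Section II reviews earlier work and defines the model. Section III states the results, and Sec. IV discusses them. The proofs are in the Appendix.

## II. Mathematical framework

### A. Prior results

Theorem 1 of [1] concerns a diffusion with globally Lipschitz coefficients, drift $Fx+\tilde f(x)$ and observation function $Hx+\tilde h(x)$, where $\tilde f$ and $\tilde h$ are bounded. It yields (1) under two further hypotheses.

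- The covariance matrices $P_t^\mu$ and $P_t^{\pi_0}$ of the two filters have uniformly bounded eighth moments.
- Let $\lambda_t^\mu$ be the covariance of $x$ and $\tilde h(x)$ under $\pi_t^\mu$. The propagator $\psi_{s:t}$ of $Q_t=F-P_t^\mu H^\top H-\lambda^\mu_tH$ satisfies $\mathbb E|\psi_{s:t}|^2\le e^{-c(t-s)}$. The fourth moment of its inverse has uniformly bounded integrals over intervals of some fixed length.

Convergence for linear detectable and stabilizable systems goes back to Ocone and Pardoux [2]. Nguyen and Park [3] give recent quantitative results in the linear setting.

The claim that a filter inherits the ergodicity of its signal is due to Kunita [4], and a gap in his proof was identified in [5]. Van Handel [6] proved inheritance for nondegenerate observations when the signal is ergodic in total variation.

Two negative results are closest to ours. Van Handel [7] constructed a signal with trivial tail whose filter is not uniquely ergodic at small observation noise. Its state is an infinite sequence that encodes a random walk in random scenery. Rebeschini and van Handel [8] proved a phase transition in filter stability for an infinite lattice of signals and sensors, with stability at large noise and instability at small noise. As in those examples, our observations have a symmetry that hides part of the state. Here, however, the model is finite-dimensional and real-analytic, and its threshold is governed by arithmetic.

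The exponent (2) also governs localization for the almost Mathieu operator [9, 10], where Gordon's periodic approximation argument [11] gives the obstruction. That analogy guided the statement of Theorem 1, but no spectral theory is used below. Comparing two conditionally independent posterior samples by a Peierls argument is a method used by Garban and Sepúlveda [12]. Multiscale phase reconstruction appears in [13].

### B. The present setting

Let $\mathbb T=\mathbb R/\mathbb Z$ and $e(y)=e^{2\pi iy}$. Throughout, $\omega\in(0,1)$ and the components of $\alpha=(1,\omega,\sqrt2)$ are rationally independent. The signal and observations are
$$X_t=X_0+\alpha V_t\in\mathbb T^3,\qquad dY^j_t=\gamma\,e(X^j_t)\,dt+dW^j_t,\quad j=1,2. \tag{3}$$
Here $\gamma>0$, $V$ is a standard real Brownian motion, and $W^1,W^2$ are standard planar Brownian motions. These processes and $X_0$ are independent.

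Let $\mathcal Y_t$ be the observation filtration. Then $\pi^\mu_t$ is the conditional law of $X_t$ given $\mathcal Y_t$, computed as if $X_0$ had law $\mu$. It is evaluated on the actual data, for which $X_0$ has law $\pi_0$. The distance $W_2$ refers to the flat metric on $\mathbb T^3$.

Put $e_k(x)=e(k\cdot x)$ for $k\in\mathbb Z^3$. The space of probability measures on $\mathbb T^3$ is compact in $W_2$, and the $e_k$ separate its points. Hence two sequences of measures merge in $W_2$ exactly when all their Fourier coefficients merge. Since $p^\mu_t(e_k)=\mu(e_k)\exp(-2\pi^2(k\cdot\alpha)^2t)$, it follows that
$$\lim_{t\to\infty}\ \sup_\mu W_2(p_t^\mu,\mathrm{Leb})=0. \tag{4}$$

**Definition.** The FA process is *stable* if $\mathbb E\,W_2(\pi^\mu_t,\pi_t)\to0$ whenever $\pi_0$ and $\mu$ have almost everywhere positive densities.

## III. Main results

**Theorem 1.** *There is an absolute constant $C_0$ such that, for every $\omega$ as in Sec. II.B, the model (3) has a critical gain $\gamma_c(\omega)\in[0,\infty]$ with the following properties.*

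1. *If $\gamma<\gamma_c(\omega)$, the FA process is stable.*
2. *If $\gamma>\gamma_c(\omega)$, it is not stable. Convergence fails for $\pi_0=\mathrm{Leb}$ and a law $\mu$ with density $1+\frac12\cos(2\pi\, l\cdot x)$, for some $l\in\mathbb Z^3$.*
3. *The critical gain satisfies*
$$\beta(\omega)\le\gamma_c(\omega)\le C_0(1+\beta(\omega)). \tag{5}$$

*If $\gamma\ge C_0(1+\beta(\omega))$, the pair in part 2 can be chosen so that $\inf_{t\ge0}\mathbb E\,W_2(\pi_t^\mu,\pi_t)>0$.*

Thus sufficiently accurate observations destroy stability if and only if $\beta(\omega)<\infty$.

The lower bound in (5) is proved in Appendix B. We insert a slip of $q$ turns at a random time and show that the data cannot reveal it. The upper bound follows from a tracking theorem.

**Theorem 2.** *Let $X_0$ be uniform. If $\gamma\ge C_0(1+\beta(\omega))$, there are $\mathcal Y_t$-measurable estimators $\hat V_t$ for which $\{\hat V_t-V_t:t\ge0\}$ is tight. If $\gamma<\beta(\omega)$, there are none.*

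The positive part is proved in Appendix C. It uses the slow angles $qX^2-pX^1$ attached to good rational approximations $p/q$ of $\omega$. Two steps alternate.

- Estimates of the first $j$ slow angles make a slip of the $j$th one exponentially unlikely. The cost per unit length is at least $c\gamma$, with $c$ independent of $j$ and $\omega$.
- Many independent estimates of these angles are added to give a very weak estimate of the next one. Slips are rare enough for it to be amplified by averaging.

This induction works for every irrational $\omega$ once $\gamma$ exceeds an absolute constant. The value of $\beta(\omega)$ enters only afterwards, when the scales are aligned.

The last theorem places the transition inside the class treated in [1].

**Theorem 3.** *For each $\omega$ as above and each $\gamma\ge0$, there is a system with smooth coefficients and state $(U,\zeta)\in\mathbb R\times\mathbb C^3$ with the following properties. The coordinate $U$ is linearly unstable and observed, and $\zeta_1,\zeta_2$ are observed with gain $\gamma$.*

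1. *The forecast of $\zeta$ converges in $W_2$ to the same law from every initial law with finite second moment.*
2. *Let $\pi_0=N(0,1+\sqrt2)\otimes\pi_0'$ and $\mu=N(1,1+\sqrt2)\otimes\mu'$, where $\pi_0'$ and $\mu'$ have positive densities on the torus $|\zeta_1|=|\zeta_2|=|\zeta_3|=1$. Then the hypotheses of [1, Theorem 1] hold, and $W_2(p^\mu_t,p_t)\ge e^t$.*
3. *If $\gamma=0$ or $\gamma<\gamma_c(\omega)$, then $\mathbb E\,W_2(\pi_t^\mu,\pi_t)\to0$ for all these pairs. If $\gamma>\gamma_c(\omega)$, convergence fails for one of them.*

**Remark 1.** One has $\beta(\omega)=0$ for almost every $\omega$ and for all algebraic irrationals, while $\beta(\omega)=\infty$ on a dense $G_\delta$ set. At any fixed gain $\gamma\ge C_0$, the FA process is therefore unstable for almost every frequency and stable for a topologically generic one. Continued fractions give frequencies with any prescribed $\beta\in(0,\infty)$. For these, $0<\gamma_c<\infty$.

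**Remark 2.** There is no conflict with [6]. A signal started at a point stays on one line in $\mathbb T^3$, so (4) does not hold in total variation.

## IV. Conclusions and further work

### A. Summary

The bound (1) cannot be improved to convergence under the hypotheses of [1]. This remains so when the initial laws are equivalent, the only unstable mode is observed, and the forecast of all other modes forgets every initial law. In Theorem 3, observing the unstable mode alone gives convergence, and the additional observations destroy it. The quantity $1+\gamma_c(\omega)$ equals $1+\beta(\omega)$ up to an absolute factor.

### B. Discussion

*The exact threshold.* The constant $C_0$ produced by the proof is very large. We do not determine $\gamma_c(\omega)$ exactly, nor the behavior at $\gamma=\gamma_c(\omega)$. When $\beta(\omega)=0$, our bounds do not decide whether $\gamma_c(\omega)$ is positive.

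*Checkable criteria.* Crisan and Ghil ask for numerical criteria that imply their hypotheses. Remark 1 limits what such criteria could achieve for convergence. At a large fixed gain, convergent and nonconvergent systems are both dense in the family of Theorem 3. No finite-precision knowledge of the coefficients separates them, although all of them satisfy (1).

## Appendix. Rigorous definitions and proofs

In Sections A–D, $\mathbb P$ and $\mathbb E$ refer to (3) with $X_0$ uniform, and $\bar\pi_t$ is the corresponding filter. A superscript $\mu$ indicates another initial law.

### A. A Fourier criterion for stability

For $k,l\in\mathbb Z^3$, put
$$m_{k,l}(t)=\mathbb E\,\big|\mathbb E[e(k\cdot X_t-l\cdot X_0)\mid\mathcal Y_t]\big|.$$
The angle $X_0^3$ is uniform and independent of $(X_0^1,X_0^2,V,Y)$. Hence $m_{k,l}=0$ unless $k_3=l_3$.

**Lemma 1.** *The FA process is stable if and only if $m_{k,l}(t)\to0$ whenever $k_3=l_3\ne0$. For such $k,l$, if $\mu$ has density $1+\frac12\cos(2\pi\,l\cdot x)$, then*
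$$\mathbb E\,W_2(\pi^\mu_t,\bar\pi_t)\ge\frac{m_{k,l}(t)}{8\pi|k|}. \tag{6}$$
*Each $m_{k,l}(t)$ is nondecreasing in $\gamma$.*

*Proof.* Let $\mu$ have a positive density $g$, and put $\Lambda_t=\mathbb E[g(X_0)\mid\mathcal Y_t]$. Bayes' formula reads
$$\Lambda_t\,\pi_t^\mu(e_k)=\mathbb E[g(X_0)e_k(X_t)\mid\mathcal Y_t].$$
For the density in the statement, $\Lambda_t=1$, $\bar\pi_t(e_k)=0$ and $\mathbb E|\pi_t^\mu(e_k)|=m_{k,l}(t)/4$. Since $e_k$ is $2\pi|k|$-Lipschitz, (6) follows. This proves necessity.

For sufficiency, it is enough to show that $\pi^\mu_t(e_k)-\bar\pi_t(e_k)\to0$ in $\mathbb P^\mu$-probability for each $k$ and each positive $g$. Indeed, $\mathbb P^\mu$, $\mathbb P^{\pi_0}$ and $\mathbb P$ are equivalent, and $W_2$ is bounded.

If $k_3\ne0$, then $\bar\pi_t(e_k)=0$. Approximating $g$ in $L^1$ by trigonometric polynomials in Bayes' formula gives $\mathbb E^\mu|\pi_t^\mu(e_k)|\to0$.

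If $k_3=0$, we use the observability argument of van Handel [14]. Write $z^{[n]}=z^n$ for $n\ge0$ and $z^{[n]}=\bar z^{|n|}$ for $n<0$. With $z_j=Y^j_{t+\tau}-Y^j_t$, set
$$G_t=z_1^{[k_1]}z_2^{[k_2]}\,\mathbf 1\{|z_1|,|z_2|\le b\}.$$
By rotation invariance of the observation noise, the conditional mean of $G_t$ given the whole past is $c\,e_k(X_t)$. The constant $c$ does not depend on $t$ or on the initial law.

Adding a centered circular Gaussian variable to $z$ does not change the mean of $z^{[n]}$. So, as $b\to\infty$,
$$c\to\mathbb E\prod_{j=1,2}\Big(\gamma\int_0^\tau e(\alpha_jV_s)\,ds\Big)^{[k_j]}.$$
This limit is asymptotic to $(\gamma\tau)^{|k_1|+|k_2|}$ as $\tau\to0$. We can thus fix $\tau$ and $b$ with $c\ne0$. Bayes' formula and martingale convergence give
$$|c|\,\mathbb E^\mu|\pi_t^\mu(e_k)-\bar\pi_t(e_k)|
=\mathbb E\big|\mathbb E[(\Lambda_\infty-\Lambda_t)G_t\mid\mathcal Y_t]\big|
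\le b^{|k_1|+|k_2|}\,\mathbb E|\Lambda_\infty-\Lambda_t|\to0.$$

Finally, let $\gamma'<\gamma$, and let $W'$ be an independent copy of $W$. Then $(\gamma'/\gamma)Y+(1-\gamma'^2/\gamma^2)^{1/2}W'$ is an observation of $X$ with gain $\gamma'$. Monotonicity follows from Jensen's inequality. ∎

### B. Undetectable slips

**Proposition 1.** *If $\gamma<\beta(\omega)$ and $k_3\ne0$, then $m_{k,l}(t)\to0$.*

*Proof.* Fix $\gamma<b_1<b_2<b_3<\beta(\omega)$. There are arbitrarily large $q$ with $\|q\omega\|\le e^{-b_3q}$. For such $q$, let
$$\tau=q/(2\gamma),\qquad N=\lceil e^{2b_2q}\rceil,\qquad t\ge N\tau.$$
Constants in this proof do not depend on $q$ or $t$.

Divide $[t-N\tau,t]$ into $N$ slots of length $\tau$. Let $r_i(s)$ equal $0$ before slot $i$, increase linearly to $q$ within it, and equal $q$ afterwards. Put
$$d_i^j(s)=\gamma\,e(X_s^j)\big(e(\alpha_jr_i(s))-1\big).$$
Let $D_i$ be the stochastic exponential, at time $t$, of
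$$-\int\dot r_i\,dV+\sum_{j=1,2}\int\operatorname{Re}\big(\overline{d_i^j}\,dW^j\big).$$
This martingale has deterministic quadratic variation. By Girsanov's theorem, the law of $(X_0,V+r_i,Y)$ under $D_i\mathbb P$ is the law of $(X_0,V,Y)$ under $\mathbb P$, up to time $t$.

Let $\lambda=k\cdot\alpha$, and let $G$ be a function of $X_0$ and the data up to time $t$, with $|G|\le1$. Then
$$\mathbb E[G\,e(\lambda V_t)]=e(\lambda q)\,\mathbb E[D_i\,G\,e(\lambda V_t)].$$
Averaging over $i$ and optimizing over $G$ gives
$$|e(\lambda q)-1|\;m_{k,l}(t)\le\mathbb E\Big|\frac1N\sum_{i=1}^ND_i-1\Big|. \tag{7}$$

Factor $D_i=D_i'D_i''$ into its contributions during and after slot $i$. These factors are independent. The quadratic variation after the slot is at most $v''=4\pi^2\gamma^2\|q\omega\|^2N\tau$. Therefore $\mathbb E|D_i-D_i'|\le(e^{v''}-1)^{1/2}$, which is exponentially small in $q$.

The $D_i'$ are independent, and $\log D_i'$ has law $N(-v/2,v)$, where
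$$v=\frac{q^2}\tau+\frac{\gamma^2\tau}{q}\int_0^q\big(|e(y)-1|^2+|e(\omega y)-1|^2\big)\,dy=4\gamma q+O(1).$$
Truncation at $M=e^{2b_1q}$ yields
$$\mathbb E\Big|\frac1N\sum_iD_i'-1\Big|\le(M/N)^{1/2}+2\,\mathbb E[D_1';\,D_1'>M].$$
The last expectation is the probability that an $N(v/2,v)$ variable exceeds $2b_1q$. Both terms are exponentially small, so the right side of (7) is at most $Ce^{-cq}$ for some $c>0$.

On the other hand, $\|n\sqrt2\|\ge1/(4n)$ for $n\ge1$. Hence
$$\|\lambda q\|\ge\frac1{4|k_3|q}-|k_2|\,\|q\omega\|.$$
It follows that $\sup_{t\ge N\tau}m_{k,l}(t)\le C'qe^{-cq}$ for large $q$. Let $q\to\infty$. ∎

### C. Tracking at large gain

**Proposition 2.** *There is an absolute constant $C_0$ such that, if $\gamma\ge C_0(1+\beta(\omega))$, the conditional median $\hat V_t$ of $V_t$ given $\mathcal Y_t$ has tight error.*

Fix
$$R=100,\qquad\delta_j=10^{-5}\,2^{-j}.$$
In this section, $C$ denotes absolute constants. They do not depend on $\omega$, on $j$, or on the parameters $\Gamma$ and $\sigma$ introduced next.

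#### 1. Normalization and replicas

Given $\Gamma>0$, put $\sigma=\Gamma/\gamma$ and replace $V_t,Y_t$ by $V_{\sigma^2t},\ \sigma^{-1}Y_{\sigma^2t}$. Now $V$ has variance $\sigma^2$ per unit time, and the gain is $\Gamma$. We will fix an absolute $\Gamma$ and require $\sigma\le\sigma_0$. The absolute constant $\sigma_0$ will be decreased finitely many times. Let $Z=(X^1,X^2)$.

A *window* is a deterministic compact time interval $I$. Its *data* are the increments of $Y$ on $I$. A *replica* on $I$ is a path $Z'$ drawn, with fresh randomness, from the conditional law of $Z|_I$ given these data.

A replica has the same law as $Z|_I$, so it is driven by a Brownian motion $V'$ of variance $\sigma^2$. Its *discrepancy* is $\Delta=Z'-Z$. The increments of $\Delta$ are $(1,\omega)$ times those of $\xi=V'-V$, and they determine the increments of $\xi$. We use two properties.

**(P1)** A replica $Z'$ on $I$ has the same joint law as $Z|_I$ with the data and with any further replicas drawn on subwindows of $I$.

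**(P2)** Discrepancies of replicas on nonoverlapping windows are independent. Their laws depend only on the lengths of the windows.

Property (P1) follows by conditioning on the data of $I$. For (P2), let $I$ begin at $s$. Translating $Z$ and $Z'$ by $z\in\mathbb T^2$, and multiplying the increments of $Y^j$ by $e(z_j)$, preserves the joint law. It also leaves $\Delta$ unchanged, so $\Delta$ is independent of $Z_s$. By the Markov property, $\Delta$ is independent of the whole past at time $s$, including replicas on earlier windows. Stationarity gives the second assertion.

The variable $\Gamma^{-1}(Y^j_{t+1}-Y^j_t)$ differs from $e(Z_t^j)$ by at most
$$2\pi\sup_{t\le s\le t+1}|V_s-V_t|+\Gamma^{-1}|W^j_{t+1}-W^j_t|.$$
Fix $\Gamma$ large and $\sigma_0$ small so that the following holds with probability at least $799/800$. The angles of these two variables estimate $Z_t^1$ and $Z_t^2$ with errors below $\delta_0/2$, and $|V_{t+1}-V_t|<\delta_0/2$. By (P1), a replica on $[t,t+1]$ then satisfies
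$$\mathbb P\big(\|\Delta_t^1\|,\ \|\Delta_t^2\|,\ |\xi_{t+1}-\xi_t|<\delta_0\big)\ge399/400. \tag{8}$$

#### 2. The scales

We define vectors $k_j\in\mathbb Z^2$ with second coordinates $q_j$. Associated with them are
$$\theta_j=k_j\cdot(1,\omega),\qquad\ell_j=1/|\theta_j|,\qquad w_j=\delta_j\ell_j.$$
The slow angle $k_j\cdot Z$ makes one turn when $V$ moves by $\ell_j$.

Start with $k_0=(1,0)$. Let $q_{j+1}$ be the least positive integer with $\|q_{j+1}\omega\|\le1/(R\ell_j)$. Choose the first coordinate of $k_{j+1}$ so that $|\theta_{j+1}|=\|q_{j+1}\omega\|$. Then
$$\ell_j/2\le q_{j+1}\le R\ell_j\le\ell_{j+1},\qquad w_{j+1}\ge50\,w_j. \tag{9}$$
The second inequality is Dirichlet's approximation theorem. For the first, note that $q_{j+1}\ge q_j$ and $|\theta_{j+1}|<|\theta_j|$. Hence $q_{j+1}\theta_j-q_j\theta_{j+1}$ is a nonzero integer, while $q_j|\theta_{j+1}|\le1/R$.

For fixed $j$, divide $q_{j+1}$ by $q_j$, the remainder by $q_{j-1}$, and so on down to $q_1$. This gives
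$$k_{j+1}=r+\sum_{i=1}^jM_ik_i,\qquad0\le M_i\le\frac{q_{i+1}}{q_i}\le\frac{2R\ell_i}{\ell_{i-1}},\qquad0\le r_2\le R. \tag{10}$$
Consequently,
$$\sum_{i=l}^jM_i|\theta_i|\le\frac{3R}{\ell_{l-1}}\qquad(l\ge1). \tag{11}$$
Taking the scalar product of (10) with $(1,\omega)$ shows that $|r_1|\le5R$.

With the coefficients in (10), define
$$S_j=1+\sum_{i=1}^jM_i,\qquad N_j=\lceil10^5\,4^{S_j}\delta_{j+1}^{-2}\rceil,\qquad L_0=1,\qquad L_{j+1}=2N_j^2L_j.$$
Each ratio $\ell_i/\ell_{i-1}$ is at least $R$, and the product of the first $j$ ratios is $\ell_j$. So each of these is at most $R^{1-j}\ell_j$. Since $R^{-j}\ell_j$ is nondecreasing and at least one, we obtain
$$S_j\le C(j+1)R^{-j}\ell_j,\qquad\log L_{j+1}\le C(j+1)^2R^{-j}\ell_j\le C\,2^{-j}w_j. \tag{12}$$
These bounds are uniform in $\omega$.

Let $\langle y\rangle$ be the representative of $y\in\mathbb T$ in $[-\frac12,\frac12)$. For a replica, put
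$$s_j(t)=\langle k_j\cdot\Delta_t\rangle/\theta_j.$$
The function $|s_j|$ is continuous and at most $\ell_j/2$. On any time interval where $|s_j|<\ell_j/2$, the difference $s_j-\xi$ is constant.

We will prove the following statement for all $j$.

**(A$_j$)** For a replica on $[t,t+L_j]$, with probability at least $399/400$, one has $|s_j(t)|<w_j$ and, if $j\ge1$, also $|\xi_{t+L_j}-\xi_t|\le6w_{j-1}$.

Statement (A$_0$) follows from (8). In Lemmas 2, 3 and 5, $Z'$ is a replica on any window that contains the windows mentioned.

#### 3. Slips are exponentially unlikely

**Lemma 2.** *Assume* (A$_l$). *For $M$ nonoverlapping windows of length $L_l$, the probability that $|s_l|\ge2w_l$ at all their left endpoints is at most $e^{-M}$.*

*Proof.* Draw a further replica on each window. At each left endpoint, its value of the $l$th slow angle is at distance at least $\delta_l$ from that of $Z$ or from that of $Z'$. One of these alternatives holds for at least half of the windows. By (P1), (P2) and (A$_l$), the probability is at most $2\cdot2^M400^{-M/2}$. This is at most $e^{-M}$ for $M\ge1$. ∎

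**Lemma 3.** *Assume* (A$_0$), …, (A$_j$). *Let $w_j\le x\le\ell_j/10$, and let $I$ be a window with $|I|\ge1$. Then*
$$\mathbb P\Big(\min_I|s_j|\le2w_j,\ \ \max_I|s_j|\ge2w_j+x\Big)\le|I|\,e^{-x/(64\sigma)}.$$

*Proof.* We may take $I$ to begin at $0$. Note that $2w_j+x<\ell_j/8$. On the event in question, there is a time interval during which $\xi$ crosses a spatial interval $J$ of length $x$ without leaving it, while $|s_j|\ge2w_j$.

*Step 1: dividing $J$.* For $i<j$, the condition $|s_i|<2w_i$ says that $\xi$ lies in a periodic family of open intervals, which we call the wells of level $i$. They have length $4w_i$, period $\ell_i$ and a random position. At most $x/\ell_i+2\le3x/w_i$ of them meet $J$. By (9), the total length of all wells meeting $J$ is at most
$$\sum_{i<j}(4\delta_ix+8w_i)\le x/2.$$

Give a point of $J$ the label $0$ if it lies in no well. Otherwise, its label is one plus the highest level of a well containing it. Cut $J$ at the endpoints of the wells, merge adjacent pieces with equal labels, and take closures. This gives segments with labels $l_1,\dots,l_n\in\{0,\dots,j\}$, listed in the direction of the crossing.

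The segments of label $0$ have total length at least $x/2$. Whenever $\xi$ lies in a segment of label at most $l$, where $l\le j$, one has $|s_l|\ge2w_l$.

An endpoint of a segment of label $l$ is an endpoint of $J$ or of a well of level at least $l-1$. Hence there are at most $Cx/w_{\max(l-1,0)}$ such segments. By (9) and (12),
$$\sum_{i=1}^n\big(1+l_i+\log L_{l_i}\big)\le Cx. \tag{13}$$

*Step 2: dividing the crossing.* There are times $t_0\le\dots\le t_n$ at which $\xi$ is at the successive division points, such that
$$|s_{l_i}|\ge2w_{l_i}\quad\text{throughout }[t_{i-1},t_i].$$
To construct them, choose a segment $i$ with the largest label. Let $t_{i-1}$ be the first time of the crossing at its near end, and $t_i$ the last time at its far end. Between these times, $\xi$ visits only segments of label at most $l_i$. Before $t_{i-1}$ it crosses the earlier segments without leaving their union, and after $t_i$ it does the same for the later ones. Repeat the construction on these two crossings.

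*Step 3: the probability of one pattern.* Fix $n$, the labels, and the integers $n_i=\lfloor t_i\rfloor$. Put $g_i=n_i-n_{i-1}$.

The possibly empty interval $[n_{i-1}+1,n_i]$ is deterministic and lies in $[t_{i-1},t_i]$. It contains at least $g_i/L_{l_i}-2$ nonoverlapping windows of length $L_{l_i}$. By Lemma 2, for each $l\le j$ the pattern has probability at most
$$\exp\Big(-\sum_{i:\,l_i=l}(g_i/L_l-2)\Big). \tag{14}$$

Next consider the union of the intervals $[n_{i-1},n_i+1]\cap I$ with $l_i=0$. The oscillations of $\xi$ on its components add up to at least $x/2$. So those of $V$ or those of $V'$ add up to at least $x/4$.

On an interval of length $u$, the reflection principle gives $\mathbb E\exp(\lambda\operatorname{osc}V)\le4\exp(2\lambda^2\sigma^2u)$, and likewise for $V'$. With $\lambda=1/(4\sigma)$, the pattern therefore has probability at most
$$2\cdot4^n\exp\Big(-\frac x{16\sigma}+\frac18\sum_{i:\,l_i=0}(g_i+1)\Big). \tag{15}$$

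Raise (15) to the power $1/2$, raise (14) to the power $2^{-l-2}$, and multiply. The powers add up to at most one, so the product still bounds the probability. Since $L_0=1$, the product is at most
$$C^n\,e^{-x/(32\sigma)}\prod_{i=1}^n\exp\big(-2^{-l_i-3}g_i/L_{l_i}\big).$$

*Step 4: summation.* Summing over $g_i\ge0$ gives a factor at most $2^{l_i+4}L_{l_i}$. By (13),
$$C^n\prod_i2^{l_i+4}L_{l_i}\le e^{C'x}\prod_i4^{-l_i-1}$$
for an absolute $C'$. The last product sums to at most one over all nonempty finite label sequences. There are at most $2|I|$ choices of $n_0$. The total probability is thus at most $2|I|\exp(C'x-x/(32\sigma))$. Since $x\ge\delta_0$, the lemma follows for a small absolute $\sigma_0$. ∎

Combining Lemmas 2 and 3, for an integer $N\ge1$ and $|I|\ge NL_j$, gives
$$\mathbb P\Big(\max_I|s_j|\ge2w_j+x\Big)\le e^{-N}+|I|\,e^{-x/(64\sigma)}. \tag{16}$$

#### 4. Estimating the next slow angle

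**Lemma 4.** *Assume* (A$_0$), …, (A$_j$). *There is an estimator of $k_{j+1}\cdot Z_t$ built from replicas on nonoverlapping subwindows of $[t,t+S_jL_j]$. Its error $\eta$ is a function of their discrepancies, and $|\mathbb E\,e(\eta)|\ge2^{-S_j}$.*

*Proof.* Starting at $t_0=t$, lay down one window of length $1$, then $M_1$ windows of length $L_1$, and so on up to $M_j$ windows of length $L_j$. Denote them by $[t_a,t_{a+1}]$, for $0\le a<S_j$.

Assign $v_0=r$ to the first window and $v_a=k_i$ to each window of length $L_i$, $i\ge1$. Put $\nu_a=\sum_{b>a}v_b\cdot(1,\omega)$. By (10) and summation by parts,
$$k_{j+1}\cdot Z_t=\sum_a\big[v_a\cdot Z_{t_a}-\nu_a(V_{t_{a+1}}-V_{t_a})\big]\pmod1.$$
Evaluate each bracket on a replica drawn on its own window. The error is the sum of the variables
$$\eta_a=v_a\cdot\Delta_{t_a}-\nu_a(\xi_{t_{a+1}}-\xi_{t_a}),$$
which are independent by (P2).

By (8) and (11), $\|\eta_0\|\le9R\delta_0$ with probability at least $399/400$. If $a\ge1$ and $v_a=k_i$, then (A$_i$) and (11) give, with the same probability,
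$$\|\eta_a\|\le\delta_i+\frac{3R}{\ell_{i-1}}\,6w_{i-1}\le19R\delta_0<0.02.$$
Hence $\operatorname{Re}\mathbb E\,e(\eta_a)\ge1/2$ for every $a$. Independence completes the proof. ∎

The mean in Lemma 4 can be extremely small. Before averaging, we must compensate for the motion of $V$, and the error in this compensation must be independent of $\eta$. The next proof uses separate windows for that purpose.

**Lemma 5.** *Assume* (A$_0$), …, (A$_j$). *Let $w_j\le x\le\ell_j/10$ and $0<\varepsilon\le1/2$, and let $N\ge S_j$ be an integer. Let $I$ have length $2N^2L_j$. Outside an event of probability at most*
$$\frac{9\cdot4^{S_j}}{N\varepsilon^2}+2|I|\,e^{-x/(64\sigma)},$$
*one has, for all $t\in I$,*
$$|s_j(t)|<2w_j+x,\qquad|s_{j+1}(t)-s_j(t)|\le\varepsilon\,\ell_{j+1}.$$

*Proof.* Split $I$ into $N$ equal blocks, with midpoints $t_b$. On the first half of block $b$, draw a replica, and let $a_b$ be its value of the $j$th slow angle at $t_b$. On the second half, use Lemma 4 to form an estimator $c_b$ of $k_{j+1}\cdot Z_{t_b}$.

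Put $\rho=\theta_{j+1}/\theta_j$, so that $|\rho|\le1/R$. For a path $z$, define
$$u_b(z)=c_b-k_{j+1}\cdot z_{t_b}-\rho\,\langle a_b-k_j\cdot z_{t_b}\rangle\in\mathbb T.$$
By (P2), the $u_b(Z)$ are independent and identically distributed, and the two estimation errors in each are independent. Their mean $m=\mathbb E\,e(u_b(Z))$ therefore satisfies
$$|m|\ge2^{-S_j}\cos(\pi/R)\ge2^{-S_j-1}.$$
By (P1), the sequence $u_b(Z')$ has the same law. Chebyshev's inequality shows that, outside probability $8\cdot4^{S_j}/(N\varepsilon^2)$,
$$\Big|\frac1N\sum_be(u_b(z))-m\Big|\le\varepsilon|m|\qquad\text{for both }z=Z\text{ and }z=Z'. \tag{17}$$

Apply (16) to $Z'$ on $I$ and to the $N$ replicas on the first halves. Outside probability
$$(N+1)e^{-N}+\tfrac32|I|\,e^{-x/(64\sigma)},$$
they all satisfy $|s_j|<2w_j+x<\ell_j/8$ throughout their respective intervals. Since $(N+1)e^{-N}\le1/N$, the total exceptional probability is as stated.

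Work on the remaining event. The angle
$$D=k_{j+1}\cdot\Delta_t-\rho\,\langle k_j\cdot\Delta_t\rangle$$
does not depend on $t\in I$, because $\theta_{j+1}=\rho\theta_j$. All representatives involved have modulus below $1/4$, so $u_b(Z)-u_b(Z')=D$ for every $b$.

The two averages in (17) thus differ by the factor $e(D)$. Hence $|e(D)-1|\le2\varepsilon$, which gives $\|D\|\le\varepsilon/2$. Finally,
$$\langle k_{j+1}\cdot\Delta_t\rangle=\langle D\rangle+\rho\,\langle k_j\cdot\Delta_t\rangle,$$
since the right side has modulus below $1/2$. Divide by $\theta_{j+1}$. ∎

We can now close the induction. Apply Lemma 5 with $x=w_j$, $\varepsilon=\delta_{j+1}/2$ and $N=N_j$, so that $|I|=L_{j+1}$. By (12), the exceptional probability is at most
$$36\cdot10^{-5}+2\exp\big(Cw_j-w_j/(64\sigma)\big).$$
Since $w_j\ge\delta_0$, this is below $1/400$ for a small absolute $\sigma_0$.

On the complementary event, $|s_j|<3w_j$ throughout $I$, so $\xi$ varies by at most $6w_j$. Moreover, $|s_{j+1}|\le3w_j+w_{j+1}/2<w_{j+1}$. This is (A$_{j+1}$).

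Thus (A$_j$) holds for all $j$ whenever $\sigma\le\sigma_0$. So far, only the irrationality of $\omega$ has been used.

#### 5. Aligning the scales

*Proof of Proposition 2.* Write $\beta=\beta(\omega)<\infty$. Since $\sigma=\Gamma/\gamma$, we can choose an absolute $C_0$ so that $\gamma\ge C_0(1+\beta)$ implies
$$\sigma\le\sigma_0,\qquad\frac1{640\,\sigma}\ge6R(1+\beta).$$
Define
$$\varepsilon_j=2^{-j-1}/\ell_{j+1},\qquad N_j^*=\lceil2^j4^{S_j}\varepsilon_j^{-2}\rceil,\qquad T_j=2(N_j^*)^2L_j.$$
By (12), $\log T_j=4\log\ell_{j+1}+o(\ell_j)$. By (2) and (9), for large $j$,
$$\log\ell_{j+1}\le(1+\beta)q_{j+1}\le R(1+\beta)\ell_j.$$
Hence, for all large $j$,
$$T_j\,e^{-\ell_j/(640\sigma)}\le2^{-j}. \tag{18}$$
For these $j$, apply Lemma 5 with $x=\ell_j/10$, $\varepsilon=\varepsilon_j$ and $N=N_j^*$. On any given window of length $T_j$, outside probability $11\cdot2^{-j}$, it gives
$$|s_{j+1}-s_j|\le2^{-j-1}. \tag{19}$$

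Fix $j_0$ so large that (18) holds for all $j\ge j_0$. Draw a replica on $[0,T]$, and let $j_1$ be the least index $j\ge j_0$ with $T_j>T$. For $j_0\le j<j_1$, use (19) on $[0,T_j]$ and on $[T-T_j,T]$. Outside probability $44\cdot2^{-j_0}$, we obtain
$$|s_{j_1}(0)|,\ |s_{j_1}(T)|\le\ell_{j_0}/2+1.$$

As $T\to\infty$, $j_1\to\infty$, so this bound is eventually below $2w_{j_1}$. Lemma 3 and (18) then show that $|s_{j_1}|<\ell_{j_1}/8$ throughout $[0,T]$, outside a further probability $2^{-j_1}$. In that case $\xi_T-\xi_0=s_{j_1}(T)-s_{j_1}(0)$. Therefore
$$\limsup_{T\to\infty}\mathbb P\big(|\xi_T-\xi_0|>\ell_{j_0}+2\big)\le44\cdot2^{-j_0}.$$
Since $j_0$ is arbitrary, and tightness for bounded $T$ is immediate, the variables $\xi_T-\xi_0$ form a tight family.

Given the data, $V_T$ and $V'_T-V'_0$ are independent and have the same law. The conditional median thus satisfies
$$\mathbb P(|V_T-\hat V_T|>y)\le2\,\mathbb P(|\xi_T-\xi_0|>y).$$
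Undoing the time change completes the proof. ∎

### D. Proofs of Theorems 1 and 2

Let $\gamma_c(\omega)$ be the supremum of the stable gains, with $\sup\emptyset=0$. Lemma 1 gives parts 1 and 2 of Theorem 1. Proposition 1 gives $\gamma_c(\omega)\ge\beta(\omega)$.

Suppose that estimators $\hat V_t$ with tight error exist. Since $\mathbb Z+\omega\mathbb Z$ is dense, we can choose $k=(k_1,k_2,1)$ with $\lambda=k\cdot\alpha$ so small that
$$m_{k,k}(t)\ge\big|\mathbb E\,e\big(\lambda(V_t-\hat V_t)\big)\big|\ge\tfrac12\qquad\text{for all }t\ge0. \tag{20}$$
By Proposition 1, this is impossible when $\gamma<\beta(\omega)$. Together with Proposition 2, that proves Theorem 2.

When $\gamma\ge C_0(1+\beta(\omega))$, Proposition 2, (20) and (6) give
$$\inf_{t\ge0}\mathbb E\,W_2(\pi_t^\mu,\bar\pi_t)\ge\frac1{16\pi|k|}$$
for the law $\mu$ with density $1+\frac12\cos(2\pi\,k\cdot x)$. This completes the proof of Theorem 1. ∎

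### E. The system in Theorem 3

Choose smooth functions $a,b:[0,\infty)\to[0,1]$ as follows. The function $a$ vanishes near $0$ and equals $1$ on $[\frac12,\infty)$. The function $b$ equals $1$ on $[0,\frac12]$ and vanishes on $[\frac34,\infty)$. Put $\varphi(z)=a(|z|)\,z/|z|$. The signal is
$$dU=U\,dt+dV^0,$$
$$d\zeta_j=\big[-(1+2\pi^2\alpha_j^2)\zeta_j+\varphi(\zeta_j)\big]dt+2\pi i\alpha_j\zeta_j\,dV+b(|\zeta_j|)\,dB^j,\qquad j=1,2,3.$$
The observations are
$$dY^0=U\,dt+dW^0,\qquad dY^j=\gamma\,\varphi(\zeta_j)\,dt+dW^j,\quad j=1,2.$$
All driving processes are independent standard Brownian motions. The processes $V^0,V,W^0$ are real, and the others are planar. The coefficients are smooth and globally Lipschitz. The drift and the observation function are linear plus bounded.

*Part 1.* By Itô's formula, with $r=|\zeta_j|$, the drift of $r^2$ is
$$-2r^2+2a(r)r+2b(r)^2.$$
This is at least $3/8$ for $r\le3/4$. Each oscillator therefore reaches $\{r\ge3/4\}$ in finite time almost surely. From then on, $\dot r=1-r$, and its angle in $\mathbb T$ has increments $\alpha_j\,dV$.

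By (4) and the strong Markov property, the law of $\zeta(t)$ converges weakly to the uniform law on the unit torus. Since $|\zeta_j(t)|\le\max(1,|\zeta_j(0)|)$, it also converges in $W_2$.

*Part 2.* For the stated initial laws, $\zeta$ stays on the unit torus, and its angles follow (3). Each filter is the product of a filter for (3) and a Kalman–Bucy filter for $U$.

The number $P=1+\sqrt2$ solves $2P+1-P^2=0$, so the conditional variance of $U$ stays equal to $P$. Both covariance matrices are thus bounded.

The matrix $H$ only reads $U$ into $Y^0$, and the corresponding component of $\tilde h$ is zero. Hence $\lambda_t^\mu H=0$. It follows that $Q_t$ is constant and diagonal, with entries $1-P=-\sqrt2$ and $-(1+2\pi^2\alpha_j^2)$.

In operator norm, $|\psi_{s:t}|\le e^{-(t-s)}$, and $\psi_{s:t}^{-1}$ is bounded for $t-s\le1$. All hypotheses listed in Sec. II.A hold. The two forecast means of $U$ differ by $e^t$, which gives $W_2(p_t^\mu,p_t)\ge e^t$.

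*Part 3.* The two Kalman–Bucy means differ by $e^{-\sqrt2\,t}$, and $W_2^2$ is additive over products. Convergence of the full FA process is therefore equivalent to convergence of its angular factor. Apply (4) when $\gamma=0$, and Theorem 1 when $\gamma>0$. ∎
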